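# WHAT MARGINAL SCORES CAN HIDE: FRACTIONAL COVERAGE AND LOG-CONCAVE RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two smooth, strongly log-concave laws can share every observed marginal and still have different joint scores. We quantify this ambiguity without restricting interaction order. For an arbitrary mask law, joint Fisher error is at most a multiple of marginal Fisher error plus a combinatorial remainder: the fractional matching number of the poorly covered coordinate sets. The remainder is necessary up to a subpolynomial factor for every design, and up to constants for grouped and cost-limited acquisition. This yields a necessary and sufficient condition for recovery uniformly in dimension. With a fixed number of observed coordinates, we determine the worst joint error up to constants depending only on conditioning, at every budget. When half the coordinates are observed, marginal error $\epsilon\le1/2$ per coordinate permits joint error of order $1/d+1/\log(1/\epsilon)$ per coordinate.

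## 1 INTRODUCTION

Marginal score matching fits a joint density to records that reveal different coordinate subsets (Givens et al., 2025). Anonymous (2027) shows that its population loss controls the joint score in Gaussian and density-ratio ANOVA models, provided the masks cover the allowed interactions. Proposition 8 of that paper marks the limit of such comparisons. It gives two strongly log-concave laws with Lipschitz scores whose proper marginals all agree.

The joint Fisher divergence in that example is exponentially small in the dimension. The example therefore excludes a multiplicative comparison, but leaves the size of the obstruction open. We ask how much score error a given acquisition design can hide when regularity is the only assumption.

Two results answer this question. For *arbitrary mask laws*, the hidden error is governed by a linear program that packs poorly covered sets, with unit capacity at each coordinate. The resulting comparison is global. It requires no product reference, bounded density ratio or interaction basis.

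For *fixed observation budgets*, uniform masks are minimax up to constants, and we obtain their recovery law. Random halves of the coordinates leave only bounded total ambiguity. At the same budget, revealing four of eight equal groups leaves ambiguity proportional to the dimension.

## 2 RELATED WORK

**Recovery from marginals.** Anonymous (2027, equation (82)) allows poorly observed interactions in a density-ratio model. Its remainder is their unknown gradient energy. Ours depends only on the design and the condition number. Laws with equal low-order marginals also arise in bounded indistinguishability (Bogdanov et al., 2016). Arnese & Lacker (2026) study the forward direction, showing that typical small marginals of log-concave laws are nearly products.

**Moments and Gaussian noise.** The closest quantitative result is Baliga (2026, Theorem 5). For a class containing ours, agreement of all moments through a sufficiently large degree $m$ gives Fisher error $O(d/m)$ and KL error $O(d/m^2)$. This already gives the upper bound of Theorem 3 at $\epsilon=0$ and large $k$. A general design has no single relevant degree, since it may miss some pairs while covering very large sets. Baliga controls a Fisher-to-entropy quotient along isotropic noise, up to a multiplicative factor. We control a Dirichlet quotient of the score difference up to an additive term. Our estimate allows a different noise rate in every coordinate, with no dependence on the ratios between rates. It combines the computation of Klartag & Putterman (2023) with the log-convexity method of Agmon & Nirenberg (1967).

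**Other tools.** Our cumulant argument uses stochastic localization (Eldan, 2013). The comparison of noise with erasure adapts Samorodnitsky (2016) and Polyanskiy & Wu (2017), using contraction bounds of Klartag & Ordentlich (2024). The hard pairs use classical Riesz products, Hadamard matrices and randomized rounding (Raghavan & Thompson, 1987).

## 3 SETUP

Fix $\kappa>1$. Let $\mathcal L_\kappa$ contain the laws on $\mathbb R^d$ with density $e^{-V}$, where $V\in C^2$ and $I\preceq\nabla^2V\preceq\kappa I$. Means are unrestricted. For a law $\pi$ on masks $A\subseteq[d]$, put

$$D_{\rm F}(P,Q)=\mathbb E_P|\nabla\log(p/q)|^2,\qquad D_{\rm M}^\pi(P,Q)=\sum_A\pi_AD_{\rm F}(P_A,Q_A).$$

The coverage of a set is $w_B=\mathbb P(B\subseteq A)$, and $w_{\rm vertex}=\min_iw_{\{i\}}$. An unobserved coordinate hides an arbitrary mean shift, so Section 4 assumes $w_{\rm vertex}>0$.

For $0\le w<w_{\rm vertex}$, let $\mathcal U_w=\{B:w_B\le w\}$. Its members have at least two elements. Write $\nu_w$ for the largest number of disjoint members. The fractional matching number and its linear-programming dual are

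$$\nu_w^*=\max_{y\ge0}\Big\{\sum_{B\in\mathcal U_w}y_B:\sum_{B\ni i}y_B\le1\ \ \forall i\Big\}=\min_{z\ge0}\Big\{\sum_iz_i:\sum_{i\in B}z_i\ge1\ \ \forall B\in\mathcal U_w\Big\}.\tag{1}$$

The hidden error of a design is

$$\mathcal H(\pi)=\sup\{D_{\rm F}(P,Q):P,Q\in\mathcal L_\kappa,\ D_{\rm M}^\pi(P,Q)=0\}.$$

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\kappa$. Constants $C_\rho$ and $C_m$ depend only on their subscripts.

## 4 LOG-CONCAVE RECONSTRUCTION: FRACTIONAL COVERAGE

We first allow any mask law. The threshold $w$ separates the sets controlled by the marginal loss from those left to regularity.

**Theorem 1** (Global comparison with a packing remainder)**.** *Let $0<w<w_{\rm vertex}$ and $0<\rho\le1$, and suppose $\nu_w^*\le\rho d$. Then all $P,Q\in\mathcal L_\kappa$ satisfy*

$$D_{\rm F}(P,Q)\le\kappa^6\Big\{168\rho d+\frac{C_\rho}{w}D_{\rm M}^\pi(P,Q)\Big\}.\tag{2}$$

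*Conversely, if $0\le w<w_{\rm vertex}$ and $\nu_w^*>0$, some pair in $\mathcal L_\kappa$ satisfies $D_{\rm M}^\pi\le9wD_{\rm F}$ and*

$$D_{\rm F}(P,Q)\ge c\max\Big\{\nu_w,\ \nu_w^*e^{-4\sqrt{\log(4d/\nu_w^*)}}\Big\}.\tag{3}$$

For small $w>0$ we have $\mathcal U_w=\mathcal U_0$. Hence, whenever some set is uncovered,

$$c\max\Big\{\nu_0,\ \nu_0^*e^{-4\sqrt{\log(4d/\nu_0^*)}}\Big\}\le\mathcal H(\pi)\le168\kappa^6\nu_0^*.\tag{4}$$

Thus the hidden error per coordinate is $(\nu_0^*/d)^{1+o(1)}$ as $\nu_0^*/d\to0$, uniformly over designs and dimensions. The gap between the two bounds does not affect the following criterion.

**Corollary 2** (Boundary of dimension-free recovery)**.** *Let $\Pi$ be a family of mask laws, in arbitrary dimensions, with $\inf_\Pi w_{\rm vertex}>0$. The following are equivalent.*

1. *For every $\delta>0$ there is $\epsilon>0$ such that $D_{\rm M}^\pi(P,Q)\le\epsilon d$ implies $D_{\rm F}(P,Q)\le\delta d$, for all $\pi\in\Pi$ and $P,Q\in\mathcal L_\kappa$.*
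2. *$\sup_{\pi\in\Pi}\nu_w^*/d\to0$ as $w\downarrow0$.*

The proof uses both sides of (1). A dual solution $z$ supplies the coordinate rates of an Ornstein–Uhlenbeck flow, which damps every poorly covered interaction quickly. A score discrepancy much larger than $\sum_iz_i$ cannot decay that quickly, so it must appear in the observed marginals (Appendix A). A primal solution selects the interactions of the hard pair (Appendix B).

### 4.1 DESIGNS WITH MATCHING ORDERS

**Grouped acquisition.** Suppose every mask is a union of groups from a fixed partition into $g$ groups of equal size at least $\log(4g)$. Then $\mathcal H(\pi)\asymp\nu_0^*$ (Appendix B.2). The ECG designs of Anonymous (2027) reveal four of eight equal groups. A set with one coordinate from each group is uncovered, so $\nu_0\ge d/8$ and $\mathcal H(\pi)\asymp d$ for all of them.

**Unequal measurement costs.** Let coordinate $i$ cost $c_i\in(0,1]$, with $\sum_ic_i>1$, and use exactly the masks of total cost at most one. The costs are feasible for the minimum in (1). Greedily forming blocks with cost in $(1,2]$ gives $\nu_0\ge\frac13\sum_ic_i$. Therefore $\mathcal H(\pi)\asymp\sum_ic_i$, however unequal the costs are.

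**Why disjoint sets do not suffice.** Index the coordinates by the edges of the complete graph on $n\ge3$ vertices. Observe every edge set that contains no full vertex star. Any two stars meet, so $\nu_0=1$. The weights $z_i=1/(n-1)$ give $\nu_0^*\le n/2$. Each edge belongs to two stars, so Proposition 4 in Appendix B gives the matching lower bound. Thus $\mathcal H(\pi)\asymp\sqrt d$.

## 5 HOW OBSERVATION BUDGET LIMITS RECOVERY

Theorem 1 does not optimize $C_\rho$. At a fixed budget, we can determine the full dependence on marginal error.

**Theorem 3** (Fixed-budget recovery law)**.** *Let $1\le k<d$, $0\le\epsilon\le1$, and $\ell=\log(d/k)$. Define*

$$\omega_\pi(\epsilon)=\sup\{D_{\rm F}(P,Q)/d:P,Q\in\mathcal L_\kappa,\ D_{\rm M}^\pi(P,Q)\le k\epsilon\},$$

$$\Omega=\min\Big\{1,\ \frac1k+\frac{\ell}{\log(1+\ell/\epsilon)}\Big\},\tag{5}$$

*where the last fraction is zero at $\epsilon=0$. Uniform $k$-masks satisfy $\omega_\pi(\epsilon)\le C\Omega$. Every design with at most $k$ coordinates per mask satisfies $\omega_\pi(\epsilon)\ge c\Omega$.*

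The term $1/k$ comes from interactions that no mask contains. The other term comes from interactions that masks contain too rarely. At $k=d/2$ and $\epsilon\le1/2$, the order is $1/d+1/\log(1/\epsilon)$. At $k=d-1$, it is $1/d+\epsilon$. In particular, the largest Fisher divergence between laws in $\mathcal L_\kappa$ with identical proper marginals is of order one in every dimension. Appendix C gives the proof.

## 6 CONCLUSION

Regularity limits what incomplete observations can conceal, and fractional coverage measures that limit. The results concern population divergences. The dependence on $\kappa$ is not optimized, and we do not know whether the subpolynomial factor in (3) can be removed for every design.

## A RECOVERY UNDER ARBITRARY MASKS

### A.1 CONDITIONING ON OBSERVED COORDINATES

Call $R$ $\alpha$-strongly log-concave if its potential has Hessian at least $\alpha I$. The Poincaré, Talagrand and logarithmic Sobolev inequalities (Bakry et al., 2014) give

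$$\operatorname{Var}_Rf\le\alpha^{-1}\mathbb E_R|\nabla f|^2,\qquad\alpha^2W_2^2(R',R)\le2\alpha\,{\rm KL}(R'\|R)\le D_{\rm F}(R',R).\tag{6}$$

Conditioning preserves both Hessian bounds. Marginalization preserves the lower bound by Prékopa's theorem. It preserves the upper bound because a marginal Hessian is a conditional mean Hessian minus a covariance.

Throughout, $P,Q\in\mathcal L_\kappa$ have potentials $V_P,V_Q$. Put $v=\nabla V_Q-\nabla V_P$, which is $(\kappa-1)$-Lipschitz, and $\mathcal I=D_{\rm F}(P,Q)$. Function norms are in $L^2(P)$ unless stated otherwise. Tensors carry the Frobenius norm. We write $G\sim\gamma$ for an independent standard Gaussian vector and $\varphi$ for its density.

**Lemma 1.** *For $A\subseteq[d]$ and $H=A^c$,*

$$\|\mathbb E_P[v\mid X_A]\|^2\le2D_{\rm F}(P_A,Q_A)+3\kappa^2\|v_H\|^2,\tag{7}$$

$$\mathcal I\le\|\mathbb E_P[v\mid X_A]\|^2+\kappa^2|H|,\qquad\|v_H\|^2\le\kappa^2\{|H|+W_2^2(P,Q)\}.\tag{8}$$

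*Proof.* Differentiating the marginal densities gives

$$\nabla\log(p_A/q_A)=\mathbb E_P[v_A\mid x_A]+(\mathbb E_Q-\mathbb E_P)[\nabla_AV_Q\mid x_A].$$

The conditional laws have score difference $v_H$. By (6), the last term has squared length at most $\kappa^2\mathbb E_P[|v_H|^2\mid x_A]$. Adding the $H$ components proves (7).

The conditional Poincaré inequality gives $\|v-\mathbb E_P[v\mid X_A]\|^2\le\sum_{i\in H}\|\partial_iv\|^2\le\kappa^2|H|$. This is the first part of (8). For the second, $\operatorname{Var}_Pv_i\le\kappa^2$, and $\mathbb E_Pv=(\mathbb E_P-\mathbb E_Q)\nabla V_Q$ has length at most $\kappa W_2(P,Q)$. □

### A.2 LARGE SCORE ERRORS SURVIVE UNEQUAL NOISE

Let $Z=\operatorname{diag}(z_i)$ with $z_i>0$, and put $\tau=\sum_iz_i$ and $\zeta=\max_iz_i$. Let $P_t,Q_t$ be the laws of $Y_t=e^{-Zt}X+(I-e^{-2Zt})^{1/2}G$ under $P,Q$.

**Lemma 2** (Reverse contraction)**.** *If $P\ne Q$, then for every $t\ge0$,*

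$$D_{\rm F}(P_t,Q_t)\ge\mathcal I\exp\{-2\kappa^2t(\tau/\mathcal I+\zeta)\}.\tag{9}$$

*Proof.* Put $\lambda=\kappa-1$ and write $p_t=\varphi e^{-a_t}$, $q_t=\varphi e^{-\tilde a_t}$. Mehler's formula reads

$$e^{-a_t(y)}=\mathbb E\exp\{-a_0(e^{-Zt}y+(I-e^{-2Zt})^{1/2}G)\}.\tag{10}$$

Since $0\preceq\nabla^2a_0\preceq\lambda I$, the two marginalization facts above give

$$\nabla^2a_t=e^{-Zt}Ke^{-Zt},\qquad\nabla^2\tilde a_t=e^{-Zt}\widetilde Ke^{-Zt},\qquad0\preceq K,\widetilde K\preceq\lambda I,$$

where $K,\widetilde K$ depend on $(t,y)$. For $t>0$, higher spatial derivatives are rescaled cumulants of strongly log-concave posteriors. They are bounded in $y$, locally uniformly in $t$. All integrands below therefore grow polynomially, which justifies differentiation and integration by parts.

Let $\mathsf O=\sum_iz_i(\partial_{ii}-y_i\partial_i)$ and $\beta=Z\nabla a_t$. Then

$$\partial_ta_t=\mathsf Oa_t-\nabla a_t^\top Z\nabla a_t,\qquad\partial_tp_t=-\operatorname{div}(p_t\beta),$$

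and $\tilde a_t$ also satisfies the first equation. Set $\mathsf D=\partial_t+\beta\cdot\nabla$ and $\mathsf L=\mathsf O-\beta\cdot\nabla$. Thus $\frac d{dt}\mathbb E_{P_t}F=\mathbb E_{P_t}\mathsf DF$, and $\mathsf L$ is symmetric in $L^2(P_t)$. Norms and inner products in this proof refer to that space.

Put $u=e^{Zt}\nabla(\tilde a_t-a_t)$. Differentiate the two potential equations, use $\nabla\mathsf O=\mathsf O\nabla-Z\nabla$, and subtract. This gives

$$\mathsf Du=\mathsf Lu-Mu,\qquad M=2\widetilde KZe^{-2Zt},\qquad\|M\|_{\rm op}\le2\lambda\min\{\zeta,(2et)^{-1}\}.\tag{11}$$

Define $N=\|u\|^2$ and $J=\langle u,-\mathsf Lu\rangle=\sum_iz_i\|\partial_iu\|^2$. Gaussian convolution is injective, so $N>0$. Since $\partial_iu=e^{-z_it}(\widetilde K-K)e_i$, we have $J\le\lambda^2\tau$. The commutation rule $\mathsf D\nabla f=\nabla\mathsf Df-\nabla^2a_tZ\nabla f$ yields

$$N'=-2J-2\langle u,Mu\rangle,$$

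$$J'=-2\|\mathsf Lu\|^2+2\langle\mathsf Lu,Mu\rangle-2\sum_j\langle Z\nabla u_j,\nabla^2a_tZ\nabla u_j\rangle.$$

The last sum is nonnegative. With $\psi=-\mathsf Lu+Mu/2$, we obtain

$$J'\le-2\|\psi\|^2+\tfrac12\|Mu\|^2,\qquad-JN'\le2\big(J+\tfrac12\langle u,Mu\rangle\big)^2=2\langle\psi,u\rangle^2\le2\|\psi\|^2N.$$

Consequently $(J/N)'\le\|Mu\|^2/(2N)$. By (11), this bound has integral at most $2\lambda^2\zeta/e\le\lambda^2\zeta$ over $(0,\infty)$.

As $t\downarrow0$, (10) gives $p_t\to p$ and $u\to v$ pointwise. Hence $\liminf_{t\downarrow0} N\ge\mathcal I$ by Fatou's lemma. It follows that $J/N\le\lambda^2(\tau/\mathcal I+\zeta)$ at all positive times, and

$$(\log N)'\ge-2\lambda^2(\tau/\mathcal I+\zeta)-4\lambda\zeta.$$

Integrate, and use $D_{\rm F}(P_t,Q_t)\ge e^{-2\zeta t}N$ and $\lambda^2+2\lambda+1=\kappa^2$. □

### A.3 CUMULANTS CONTROL THE NOISY SCORE

Write $\mathsf k_j(R)$ for the $j$th cumulant tensor. For a symmetric tensor $U$, let $U[e]$ be its contraction with a vector $e$ in one index. The next lemma rests on a standard iteration of the Poincaré inequality.

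**Lemma 3.** *If $R$ is $1$-strongly log-concave and $j\ge2$, then $\|\mathsf k_j(R)[e]\|\le j!\,|e|$, and hence $\|\mathsf k_j(R)\|^2\le(j!)^2d$. For every $j\ge1$,*

$$\|\mathsf k_j(P)-\mathsf k_j(Q)\|^2\le(j!)^2\kappa^2D_{\rm F}(P,Q).\tag{12}$$

*Proof.* Let $dR_\theta\propto e^{\theta\cdot x}dR$ and $\mathsf A_j=\nabla_\theta^j(dR_\theta/dR)|_{\theta=0}$. For $j\ge1$, the Appell polynomial $\langle U,\mathsf A_j\rangle$ has mean zero. Its $i$th partial derivative is $j\langle U[e_i],\mathsf A_{j-1}\rangle$. Induction with (6) gives $\mathbb E_R\langle U,\mathsf A_j\rangle^2\le(j!)^2\|U\|^2$. By duality,

$$\big\|\nabla_\theta^j\mathbb E_{R_\theta}f|_{\theta=0}\big\|^2\le(j!)^2\operatorname{Var}_Rf.\tag{13}$$

Taking $f(x)=e\cdot x$, with $j-1$ in place of $j$, proves the first claim.

Now let $R^s\propto p^{1-s}q^s$ for $0\le s\le1$. These laws are $1$-strongly log-concave. Applying (13) to $f=\log(p/q)$ gives $\|\partial_s\mathsf k_j(R^s)\|\le j!\,\|v\|_{L^2(R^s)}$. Also $W_2^2(P,R^s)\le D_{\rm F}(P,R^s)\le\mathcal I$. The Lipschitz bound on $v$ then gives $\|v\|_{L^2(R^s)}\le\kappa\sqrt{\mathcal I}$. Integration in $s$ proves (12). □

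**Lemma 4.** *If $R,\widetilde R$ are $\alpha$-strongly log-concave with $\alpha\ge1$, then for every $m\ge1$,*

$$D_{\rm F}(R*\gamma,\widetilde R*\gamma)\le C_m\Big\{\sum_{j=1}^m\|\mathsf k_j(R)-\mathsf k_j(\widetilde R)\|^2+d\alpha^{-(m+1)}\Big\}.$$

*Proof.* Set $\Lambda(s,\theta)=\log\mathbb E_Re^{\theta\cdot X-s|X|^2/2}$, define $\widetilde\Lambda$ likewise, and put $g=\Lambda-\widetilde\Lambda$. For $X\sim R$ and an independent Brownian motion $B_s$, the localization process $\theta_s=sX+B_s$ is a diffusion with generator $\frac12\Delta+\nabla\Lambda\cdot\nabla$. From $\partial_s\Lambda=-\frac12(\Delta\Lambda+|\nabla\Lambda|^2)$ we obtain

$$(\partial_s+\tfrac12\Delta+\nabla\Lambda\cdot\nabla)g=\tfrac12|\nabla g|^2.$$

Differentiate $j\ge1$ times. By the Leibniz rule, the drift of $\nabla^jg(s,\theta_s)$ is a linear combination whose coefficients and number of terms depend only on $j$. Each term contracts one index of some $\nabla^ig$, $1\le i\le j$, with one index of $\nabla^{j+2-i}\Lambda$ or $\nabla^{j+2-i}\widetilde\Lambda$. The latter tensors are cumulants, of order at least two, of $\alpha$-strongly log-concave laws. Lemma 3 bounds each contraction by $(j+1)!\,\|\nabla^ig\|$.

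Put $F_j(s)=\mathbb E\|\nabla^jg(s,\theta_s)\|^2$. Itô's formula and the rescaled form of Lemma 3 give

$$F_j'\le F_{j+1}+C_m\sum_{i\le j}F_i\quad(j\le m),\qquad F_{m+1}\le C_md\alpha^{-(m+1)}.$$

Apply Gronwall's inequality to $\sum_{j\le m}F_j$ on $[0,1]$. The values $F_j(0)$ are the squared cumulant differences. Finally, $g(1,\cdot)$ is the log density ratio of the convolved laws, so $F_1(1)$ is their Fisher divergence. □

### A.4 PROOF OF THE UPPER BOUND IN THEOREM 1

Add $\rho$ to every coordinate of a minimizer in (1), and call the result $z$. Then $z_i\ge\rho$ and $\sum_iz_i\le2\rho d$. Put

$$H=\{i:z_i>1/(4\kappa^2)\},\qquad T=H^c,\qquad\mathcal I_T=D_{\rm F}(P_T,Q_T),\qquad\mathcal M=D_{\rm M}^\pi(P,Q)/w.$$

Thus $|H|\le8\kappa^2\rho d$. We first show that

$$\mathcal I_T\le8\kappa^2\rho d+C_\rho\kappa^2\mathcal M.\tag{14}$$

We may assume $\mathcal I_T>8\kappa^2\rho d$. Run the flow on $P_T,Q_T$ with rates $(z_i)_{i\in T}$. By Lemma 2, the Fisher divergence at time $t$ is at least $e^{-t}\mathcal I_T$.

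For $t\ge1/\rho$, set $s_i^2=(e^{2z_it}-1)^{-1}\le2e^{-2z_it}\le1$. Let $R,\widetilde R$ be the laws of $(s_iX_i)_{i\in T}$ under $P,Q$. They are $\alpha$-strongly log-concave with $\alpha=e^{2\rho t}/2$. Coordinate $i$ of $Y_t$ equals $(1-e^{-2z_it})^{1/2}(s_iX_i+G_i)$. Hence the divergence at time $t$ is at most $2D_{\rm F}(R*\gamma,\widetilde R*\gamma)$.

Apply Lemma 4 with $m=\lceil1/\rho\rceil$. Its last term is at most $C_mde^{-2t}$. The scaling multiplies a squared cumulant entry with indices $i_1,\dots,i_j$ by $s_{i_1}^2\cdots s_{i_j}^2$. There are two cases.

- If $\{i_1,\dots,i_j\}\in\mathcal U_w$, then $j\ge2$ and this factor is at most $2^je^{-2t}$. By Lemma 3, these entries contribute at most $C_mde^{-2t}$.
- Otherwise the factor is at most one, and the entry belongs to the observed marginal with probability greater than $w$. Applying (12) to every mask bounds these entries in total by $C_m\kappa^2\mathcal M$.

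We conclude that $\mathcal I_T\le C_m(e^t\kappa^2\mathcal M+de^{-t})$. Choose $t\ge1/\rho$, depending only on $\rho$, with $C_me^{-t}\le\rho$. This proves (14).

It remains to restore $H$. Applying (6) to each marginal and using $w_{\rm vertex}>w$ gives $|\mathbb E_PX-\mathbb E_QX|^2\le\mathcal M$. Couple the $T$ coordinates optimally and extend this coupling to $P,Q$. Every coordinate variance is at most one, so

$$W_2^2(P,Q)\le\mathcal I_T+4|H|+\mathcal M.$$

Lemma 1 with $A=T$ now gives $\mathcal I\le\kappa^4(16|H|+5\mathcal I_T+3\mathcal M)$. Substituting (14) proves (2). □

## B HIDDEN INTERACTIONS AND SHARPNESS

### B.1 A CONSTANT SCORE ERROR FROM EACH INTERACTION

**Proposition 4** (Hard pairs with bounded overlap)**.** *Let $B_1,\dots,B_n$ be sets of size at least two, with repetitions allowed. Suppose each coordinate lies in at most $b$ of them. There are $P,Q\in\mathcal L_\kappa$ and numbers $E_j\in[c\,16^{-b},4/9]$ such that, for every $A\subseteq[d]$,*

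$$\tfrac14\sum_{j:B_j\subseteq A}E_j\le D_{\rm F}(P_A,Q_A)\le\tfrac94\sum_{j:B_j\subseteq A}E_j.\tag{15}$$

*Proof.* For $m\ge2$, choose a power of two $N\in[m,2m)$. Keep $m$ columns of a Hadamard matrix of order $N$, and call the resulting rows $h_l\in\{-1,1\}^m$. Define

$$F_m(\phi)=\frac1N\sum_{l=1}^N\cos(h_l\cdot\phi).$$

Since $\sum_lh_lh_l^\top=NI$, each of $|F_m|$, $|\nabla F_m|$ and $\|\nabla^2F_m\|_{\rm op}$ is at most one. For independent uniform phases, the cosines have nonnegative inner products, so $\mathbb EF_m^2\ge1/(2N)\ge1/(4m)$.

Let $\theta_i=2\pi\Phi(x_i)$, where $\Phi$ is the standard normal distribution function. At each coordinate $i$, give the sets containing it distinct frequencies $\omega_{ij}\in\{1,2,4,\dots,2^{b-1}\}$. Put

$$f_j=F_{|B_j|}\big((\omega_{ij}\theta_i)_{i\in B_j}\big),\qquad p=\varphi,\qquad q=\varphi\prod_j(1+\eta f_j),$$

where $\sigma=\min\{1/2,(\kappa-1)/(\kappa+1)\}$ and $\eta=\sigma4^{-b}/10$.

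**Marginals.** A nonempty signed sum of distinct powers of two is nonzero. Thus a product of distinct $f_j$ integrates to zero in every coordinate of the union of their sets. It follows that $q$ is a density and

$$q_A=\varphi_A\prod_{j:B_j\subseteq A}(1+\eta f_j).\tag{16}$$

**Curvature.** The function $\log(1+\eta F_m)$ has gradient norm at most $2\eta$ and Hessian norm at most $4\eta$. As a function of $\theta$, $\log(q/p)$ therefore has Hessian norm at most $4\eta\max_i\sum_j\omega_{ij}^2\le\frac43\eta4^b$. Each first partial derivative is at most $2\eta2^b\le\eta4^b$ in absolute value. Since $(\theta_i')^2\le2\pi$ and $|\theta_i''|\le1.53$, its Hessian in $x$ has norm at most $10\eta4^b=\sigma$.

Multiply both random vectors by $\sqrt{1-\sigma}$. This places their laws in $\mathcal L_\kappa$ and multiplies every Fisher divergence by $(1-\sigma)^{-1}$.

**Score error.** We compute before this rescaling, in $L^2(\gamma)$. Each $f_j$ is centered in every coordinate of $B_j$. The one-dimensional Poincaré inequality gives $\|\nabla f_j\|^2\ge|B_j|\,\|f_j\|^2\ge1/4$. Also $|\nabla f_j|^2\le2\pi4^{b-1}$.

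The fields $\nabla f_j$ are orthogonal. Indeed, for $j\ne j'$, the product $\partial_if_j\,\partial_if_{j'}$ integrates to zero in any coordinate of $B_j\setminus\{i\}$.

The field $\nabla\log(1+\eta f_j)-\eta\nabla f_j$ has length at most $2\eta^2|\nabla f_j|$ and has components only in $B_j$. Over any subfamily, the sum of these fields has norm at most $2\sqrt b\,\eta^2(\sum_j\|\nabla f_j\|^2)^{1/2}$. Since $2\sqrt b\,\eta\le1/2$, the triangle inequality and (16) prove (15) with $E_j=\eta^2\|\nabla f_j\|^2/(1-\sigma)$. □

### B.2 ROUNDING THE FRACTIONAL MATCHING

**Lemma 5.** *Suppose $\nu^*=\nu_w^*>0$. For every integer $b\ge1$, there is a list of at least*

$$\frac{b\nu^*}{4e}\Big(\frac{4d}{\nu^*}\Big)^{-1/b}$$

*members of $\mathcal U_w$ that uses each coordinate at most $b$ times.*

*Proof.* Take an optimal $y$ in (1) and put $m=2d/\nu^*$. Since $\sum_By_B|B|\le d$, the sets of size at most $m$ carry weight at least $\nu^*/2$. Independently take ${\rm Poisson}(\mu y_B)$ copies of each such set, where $\mu=(b/e)(2m)^{-1/b}$. Delete every copy having a coordinate that lies in at least $b$ other copies.

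Seen from a given copy, the other copies have the original Poisson law. Its deletion probability is therefore at most $m\mu^b/b!\le1/2$. The expected number of survivors is at least $\mu\nu^*/4$. □

**Lower bound in Theorem 1.** When all $B_j\in\mathcal U_w$, equation (15) gives $D_{\rm M}^\pi\le9wD_{\rm F}$ and $D_{\rm F}\ge c\,16^{-b}n$. A largest disjoint family gives the first term of (3). For the second, use Lemma 5 with $b=\lceil\sqrt{\log(4d/\nu_w^*)}\,\rceil$ and note that $1+\log16<4$. □

**Proof of Corollary 2.** Assume the second condition. Choose $\rho$ with $168\kappa^6\rho\le\delta/2$, then $w$ with $\nu_w^*\le\rho d$ throughout $\Pi$, and finally $\epsilon$ small enough in (2).

If the second condition fails, there is $\rho>0$ such that, for arbitrarily small $w$, some design has $\nu_w^*\ge\rho d$. By (3), its hard pair has $D_{\rm F}/d$ bounded away from zero. This pair has equal means by (16), so $W_2^2\le2d$, and (8) gives $D_{\rm F}\le3\kappa^2d$. Hence $D_{\rm M}^\pi/d\le27\kappa^2w\to0$, and the first condition fails. □

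**Grouped designs.** Let each of the $g$ groups have size $b\ge\log(4g)$. Let $\bar\nu$ be the fractional matching number of the uncovered sets of groups. If there are none, both sides of the claim in Section 4.1 vanish. Otherwise $\bar\nu\ge1$. Giving each coordinate the dual weight of its group shows that $\nu_0^*\le b\bar\nu$. Lemma 5, applied to the groups, gives at least $b\bar\nu/(4e^2)$ uncovered sets that use each group at most $b$ times. Choose a different coordinate for each use. Then $\nu_0\ge\nu_0^*/(4e^2)$, and (4) gives $\mathcal H(\pi)\asymp\nu_0^*$. □

## C FIXED-BUDGET RECOVERY

### C.1 COMPARING NOISE WITH ERASURE

In this appendix the flow has $Z=I$, and $r=k/d=e^{-\ell}$.

**Lemma 6.** *Let $X$ be $1$-strongly log-concave. Let $S$ contain each coordinate independently with probability $e^{-2t}$, independently of $X$. Take $\Psi(x)=x^2$, or take $\Psi(x)=x\log x$ and $f\ge0$. If $\mathbb E\Psi(f(X))<\infty$, then*

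$$\mathbb E\Psi(\mathbb E[f(X)\mid Y_t])\le\mathbb E\Psi(\mathbb E[f(X)\mid S,X_S]).$$

*Proof.* Klartag & Ordentlich (2024, Theorems 1.1 and 1.6) show the following. If the reference law has Poincaré and logarithmic Sobolev constants at most one, additive Gaussian noise of variance $s$ contracts variance and relative entropy by a factor at most $1/(1+s)$. In dimension one, with $s=e^{2t}-1$, this reads

$$\mathbb E\Psi(\mathbb E[f\mid Y_t])\le e^{-2t}\mathbb E\Psi(f)+(1-e^{-2t})\Psi(\mathbb Ef).\tag{17}$$

Replace the Gaussian observations by erasure observations one coordinate at a time. At step $i$, let $O$ be the current observations of all other coordinates. Given $O$, the law of $X_i$ is $1$-strongly log-concave. Apply (17) conditionally to $\mathbb E[f\mid O,X_i]$. No replacement decreases the expectation of $\Psi$. □

Take $t_0=3\ell/2$, so that $e^{-2t_0}=r^3$. The Chernoff bound gives

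$$\mathbb P(|S|>k)\le\exp\big[-d\{2r\ell-(1-r)\log(1+r+r^2)\}\big]\le e^{-k\ell/2},$$

because $1-r\le\ell$ and $\log(1+r+r^2)\le\sqrt2\,r$. When $|S|\le k$, enlarge $S$ randomly to a uniform $k$-set. Otherwise enlarge it to $[d]$.

Let $\pi$ be uniform on $k$-sets. Lemma 6 for $f=p/q$ under $Q$, followed by (6), gives

$$2\,{\rm KL}(P_{t_0}\|Q_{t_0})\le D_{\rm M}^\pi+e^{-k\ell/2}\mathcal I.\tag{18}$$

Lemma 6 for the coordinates of $v$ under $P$, followed by (7), gives

$$\|\mathbb E_P[v\mid Y_{t_0}]\|^2\le2D_{\rm M}^\pi+(3\kappa^2\ell+e^{-k\ell/2})\mathcal I.$$

Differentiating (10) shows that

$$e^{t_0}\nabla\log(p_{t_0}/q_{t_0})(y)=\mathbb E_P[v\mid Y_{t_0}=y]+(\mathbb E_Q-\mathbb E_P)[\nabla\tilde a_0\mid Y_{t_0}=y].$$

The two posteriors are $(1-r^3)^{-1}$-strongly log-concave and have score difference $v$. By (6), the last term has mean square at most $\kappa^2(1-r^3)^2\mathcal I\le3\kappa^2\ell\mathcal I$. Therefore

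$$D_{\rm F}(P_{t_0},Q_{t_0})\le4D_{\rm M}^\pi+(12\kappa^2\ell+2e^{-k\ell/2})\mathcal I.\tag{19}$$

### C.2 PROOF OF THEOREM 3

**Upper bound.** Suppose $D_{\rm M}^\pi\le k\epsilon$ and $x=\mathcal I/d>0$. Averaging (6) over masks gives $r|\mathbb E_PX-\mathbb E_QX|^2\le k\epsilon$. An independent coupling then gives $W_2^2(P,Q)\le3d$. The second part of (8) with $H=[d]$, and the average of (7) and the first part of (8), give respectively

$$x\le4\kappa^2,\qquad x\le13\kappa^4\ell+2\epsilon.\tag{20}$$

If $\epsilon\ge\ell$, these bounds suffice, since $\Omega\ge\epsilon$. Assume $\epsilon<\ell$, and put

$$\xi=\ell/x,\qquad\delta=\max\{e^{-k\ell/2},\epsilon/\ell\}.$$

By (20), $\xi\ge c$. Constants and fixed powers of $\xi$ can therefore be absorbed into factors $e^{C\xi}$. Also $D_{\rm M}^\pi/\mathcal I\le\xi\delta$.

Lemma 2 and (20) give $D_{\rm F}(P_t,Q_t)\ge\mathcal Ie^{-10\kappa^4t/x}$. The entropy identity $\frac d{dt}{\rm KL}(P_t\|Q_t)=-D_{\rm F}(P_t,Q_t)$ then yields

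$${\rm KL}(P_{t_0}\|Q_{t_0})\ge\int_{t_0}^\infty D_{\rm F}(P_t,Q_t)\,dt\ge\frac{\mathcal I\ell}{10\kappa^4\xi}e^{-15\kappa^4\xi}.$$

Comparison with (18) gives $\ell\le e^{C\xi}\delta$. Comparing the Fisher lower bound at $t_0$ with (19) gives $1\le e^{C\xi}(\delta+\ell)$. Together they imply, after enlarging $C$,

$$C\xi\ge\log(1/\delta)=\min\{k\ell/2,\log(\ell/\epsilon)\}.$$

Since $\xi\ge c$ and $\epsilon<\ell$, we may replace $\log(\ell/\epsilon)$ by $\log(1+\ell/\epsilon)$ at the cost of another constant. Combining this with $x\le4\kappa^2$ proves $x\le C\Omega$.

**Lower bound.** Let $\pi$ be any design with $|A|\le k$. Put

$$L=\ell^{-1}\log(1+\ell/\epsilon),\qquad m=\min\{k+1,1+\lceil L\rceil\},$$

with $m=k+1$ when $\epsilon=0$. Then $2\le m\le d$ and $1/m\ge c\Omega$.

A uniformly random $m$-set has mean coverage at most $r^m$. Hence some family of $n=\lfloor d/m\rfloor$ disjoint $m$-sets satisfies $\sum_jw_{B_j}\le nr^m$. Proposition 4 with $b=1$ gives a pair with

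$$D_{\rm F}\ge cd/m,\qquad D_{\rm M}^\pi\le\sum_jw_{B_j}\le kr^{m-1}/m.$$

If $m=k+1$, every $w_{B_j}$ vanishes. Otherwise $r^{m-1}\le\epsilon/(\epsilon+\ell)$ and $1/m\le1/L\le\epsilon+\ell$, where the last step uses $\log(1+u)\ge u/(1+u)$. In both cases $D_{\rm M}^\pi\le k\epsilon$, so $\omega_\pi(\epsilon)\ge c\Omega$. □
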